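\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Nm}{N_{\rm m}}
\newcommand{\Nc}{N_{\rm c}}
\newcommand{\Nn}{N_{\rm node}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Minimum Observation of Diffusion Sources\\ in Erd\H{o}s--R\'enyi Networks of Every Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least number of noise-free linear outputs that determine arbitrary sources of a diffusion on an undirected network is the largest multiplicity of a Laplacian eigenvalue. Hu, Han, Lai and Wang predicted that in a random network this multiplicity is governed by the eigenvalue zero. We prove an exact form of the prediction. In the unweighted Erd\H{o}s--R\'enyi network with any connection probability $p=p(N)\le1/2$, the minimum number of outputs equals the number of connected components with high probability. A complementary formula covers $p>1/2$. When links are added one at a time in random order, with high probability the Laplacian spectrum becomes simple at the very link that connects the network, and at that moment three nodes chosen in advance suffice to locate any number of sources. Simplicity of this spectrum was known for fixed $p$, and the sparse case had been posed as an open problem. The main step shows that, slightly above half the connectivity threshold and up to $p=1/2$, almost all entries of every eigenvector with nonzero eigenvalue are distinct. A repeated eigenvalue is then excluded by the Szemer\'edi--Trotter theorem.
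\end{abstract}

\section{Introduction}
To find where a diffusion on a network started, one has to recover its initial state from a few measured signals. Hu, Han, Lai and Wang~\cite{HHLW} asked how few signals suffice when the number and positions of the sources are arbitrary. Using the Popov--Belevitch--Hautus (PBH) test and the theory of exact controllability~\cite{Hautus,Yuan}, they expressed this number $\Nm$ as the largest multiplicity of an eigenvalue of the Laplacian.

Their analysis of Erd\H{o}s--R\'enyi (ER) networks rests on two hypotheses, which they supported by simulation. The first is that zero is the most degenerate eigenvalue when the average degree is small. The second is that all eigenvalues are distinct when it is large. For generic link weights, degeneracies can be removed by perturbation~\cite{PPP}. An unweighted network has no parameter to perturb, and at bounded average degree it has many nonzero eigenvalues with multiplicity proportional to its size. There is also a third issue. The PBH count allows an output to combine the states of all nodes, whereas a messenger node reports only its own state. For general linear systems, minimizing the number of such nodes is NP-hard~\cite{Olshevsky}.

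For adjacency matrices, simple spectrum was proved by Tao and Vu for fixed $p$~\cite{TV}, and by Luh and Vu down to $p=N^{-1+\varepsilon}$~\cite{LV}. O'Rourke and Touri studied control from a single node~\cite{OT}. Such proofs delete a node and use the independence of its links from the remaining matrix. This fails for the Laplacian, whose last row is determined by the others. The closest earlier work is that of Christoffersen, Luh, Nguyen and Wang~\cite{CLNW}. For fixed $p\in(0,1)$ they proved that the Laplacian has simple spectrum and that no eigenvector has two zero entries, and they posed the case $p\to0$ as a problem. At bounded degree, Salez~\cite{Salez} described the spectral atoms of adjacency operators on random trees. That description does not say which atom is the largest.

In this paper we settle both hypotheses. For every $p\le1/2$, we show that $\Nm$ is exactly the number of components with high probability. The spectrum therefore becomes simple at the connectivity threshold, and we prove this in hitting-time form. We also show that the PBH count is nearly attained by actual messenger nodes when $p\le1/2$ and the average degree diverges. In that range the excess is at most two nodes plus a vanishing fraction of the count.

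\section{Results}
\subsection{Outputs, messengers and the Laplacian}
Let $G$ be an undirected, unweighted network on $N$ nodes, with adjacency matrix $A$, degree matrix $D$ and Laplacian $L=D-A$. Our sign is opposite to that in~\cite{HHLW}. The diffusion and its outputs are
\begin{equation}
x(t+1)=(I-\beta L)x(t),\qquad y(t)=Cx(t),\qquad \beta>0 .
\end{equation}
The sources are the nonzero entries of $x(0)$. By the PBH test, $y(0),\dots,y(N-1)$ determine every initial state if and only if $C$ annihilates no eigenvector of $L$. The least number of rows of such a matrix $C$ is
\[
\Nm=\max_\lambda\dim\ker(L-\lambda).
\]
A \emph{messenger set} is a set of nodes on which no eigenvector vanishes identically. Let $\Nn$ be the least size of a messenger set, $\Nc$ the number of components, and $N_0$ the number of isolated nodes. Then $\Nc\le\Nm\le\Nn$.

From now on $G$ is the ER network $G(N,p)$, where $p=p(N)$, and $d=Np$. ``With high probability'' (whp) means with probability tending to one as $N\to\infty$. Logarithms are natural.

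\subsection{Minimum number of outputs at every density}
\begin{theorem}\label{t:main}
For every sequence $p\le1/2$, whp each nonzero eigenvalue of $L$ has multiplicity at most $\max\{1,0.95N_0\}$. In particular, whp
\[
\Nm=\Nc .
\]
For every sequence $p\in[0,1]$, whp $\Nm=\max\{\Nc(G),\Nc(\overline G)-1\}$, where $\overline G$ is the complement of $G$.
\end{theorem}

If $d\to c\in(0,\infty)$, the classical count of components~\cite{Bollobas} now gives, in probability,
\[
\frac{\Nm}{N}\longrightarrow\frac1c\Big(f-\frac{f^2}2\Big),\qquad f=\sum_{k\ge1}\frac{k^{k-1}}{k!}(ce^{-c})^k .
\]
Thus the approximation in Eq.~(7) of~\cite{HHLW} is exact in the limit.

\subsection{Onset of a simple spectrum}
The nonzero eigenvalues separate well before the network is connected. The relevant condition is
\begin{equation}\label{star}
p\le\tfrac12,\qquad d-\tfrac12\log N-\log\log N\to\infty .
\end{equation}

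\begin{theorem}\label{t:simple}
Under \eqref{star}, whp every nonzero eigenvalue of $L$ is simple.
\end{theorem}

The divergence in \eqref{star} is needed. Two leaves $i,j$ with a common neighbor give the eigenvector $e_i-e_j$ with eigenvalue $1$. At $d=\frac12\log N+\log\log N+w$, with $w$ fixed, the usual moment computation shows that the number of such pairs is asymptotically Poisson with mean $e^{-2w}/8$.

The proof of Theorem~\ref{t:simple} has two parts. First, in every eigenvector with nonzero eigenvalue, only $o(N)$ nodes share their value with another node (Proposition~\ref{p:distinct}). Secondly, a repeated eigenvalue places the nodes in the plane, and a positive fraction of the links then span lines that contain boundedly many nodes. Deleting such a link leaves an eigenspace with a small level set containing both its ends. The first part shows that there are too few such pairs, even after summing over all eigenvalues.

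\subsection{Choice of messenger nodes}
\begin{theorem}\label{t:nodes}
\begin{enumerate}
\item[(a)] If $p\le1/2$ and $d\to\infty$, then whp $\Nc\le\Nn\le(1+o(1))\Nc+2$.
\item[(b)] Assume \eqref{star}, and choose three distinct nodes before $G$ is drawn. Whp these nodes and the isolated nodes together form a messenger set.
\end{enumerate}
\end{theorem}

Part (a) fails at fixed $d>0$. A positive fraction of the components are then stars with three leaves, and each of them needs two messengers.

\begin{corollary}\label{c:hit}
Add the links one at a time in uniformly random order. Whp the first network with simple Laplacian spectrum is the first connected network, and three nodes chosen in advance form a messenger set for it.
\end{corollary}

\section{Discussion}
For unweighted ER networks with $p\le1/2$, the number of outputs can whp be found by counting components, with no eigenvalue computation. From the connectivity threshold on, the messengers need not be optimized either. Three prescribed nodes work, and a generic linear combination of their states is a single sufficient output.

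These statements concern exact observability with a known initial time. They give no bound on sensitivity to noise. We have also not proved that three nodes can be reduced to one in the sparse regime; for fixed $p$, two suffice by~\cite{CLNW}. Our count of three comes from the bound of order $N^{0.65}$ on the number of zeros of an eigenvector in Proposition~\ref{p:zeros}, which we expect to be far from the truth.

\section{Methods}
\subsection{Conventions and quoted results}
Until Section~\ref{s:bounded} we assume $p\le1/2$ and $d\to\infty$. A \emph{level set} of a vector is the set of all nodes at which it takes a given value. Put $\delta_0=1/200$. Classical facts about components and degrees are taken from~\cite{Bollobas}. We also use four standard results.
\begin{description}
\item[Littlewood--Offord~\cite{Erdos}.] A sum of $\nu$ nonzero reals with independent uniform signs vanishes with probability at most $2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}\le(\nu+1)^{-1/2}$.
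\item[Kesten~\cite{Kesten}.] If the largest atom of a real random variable is $Q\le1/2$, then the largest atom of a sum of $h$ independent copies is $O(Q/\sqrt h)$, with an absolute constant.
\item[Szemer\'edi--Trotter~\cite{ST}.] Given at most $N$ points in $\R^2$ and $k\ge2$, there are $O(N^2/k^3+N/k)$ lines that contain at least $k$ of them.
\item[Zero patterns~\cite{RBG}.] A sequence of $m$ polynomials of degree at most $2$ in $n$ variables has at most $\binom{2m+n}{n}$ patterns of vanishing.
\end{description}

Suppose $G^+$ is obtained from $G^-$ by adding a set $R$ of links, and let $u,v$ be eigenvectors of $G^-,G^+$ with the same eigenvalue. Then
\begin{equation}\label{orth}
\sum_{ij\in R}(u_i-u_j)(v_i-v_j)=u^{\sf T}(L_{G^+}-L_{G^-})v=0 .
\end{equation}
Ganguly and Nachmias~\cite{GN} use the analogous rank-one identity to bound multiplicities for random Schr\"odinger operators. They also treat an unknown eigenvalue through the rank drops of a matrix pencil, as we do in Lemma~\ref{l:pencil}. Exposing a basis of rows and then testing the other rows is a standard device in random matrix theory; see~\cite{KKS}.

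\subsection{Preliminary estimates}
\begin{lemma}\label{l:edges}
Fix $\alpha>0$. Whp the following hold.
\begin{enumerate}
\item[(a)] There are $(1/2+o(1))Nd$ links.
\item[(b)] Every set of at most $\delta_0N$ nodes meets at most $Nd/100$ links. For every partition into parts of size at most $\delta_0N$, at most $Nd/100$ links lie inside parts.
\item[(c)] Every set of at most $N/d^2$ nodes meets fewer than $N/4$ links.
\item[(d)] Every set $T$ with $|T|\ge\alpha N$ satisfies $\sum_{i\in T}(1+\deg_Ti)^{-1}\le C_\alpha N/d$, where $\deg_T$ counts neighbors in $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Chernoff's bound. In (b), merge the parts into at most $201$ groups of size at most $2\delta_0N$. Both assertions then concern $e^{O(N)}$ sets of at most $\delta_0N^2$ pairs, and each set fails with probability $e^{-\Omega(Nd)}$. In (c), each of at most $2^N$ sets fails with probability at most $(4e/d)^{N/4}$.

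For (d), let $r=\lceil32N/(\alpha d)\rceil$. Suppose a set $X\subset T$ of $r$ nodes has $\deg_T<\alpha d/4$ throughout. Then the number of links from $X$ to $T\setminus X$ is below $r\alpha d/4$, while its mean is at least $r\alpha d/2$. This has probability at most $e^{-r\alpha d/16}\le e^{-2N}$, and there are at most $3^N$ pairs $(X,T)$. So whp the sum is at most $r+4N/(\alpha d)$.
\end{proof}

\begin{lemma}\label{l:rank}
Whp the following hold.
\begin{enumerate}
\item[(a)] For every node set $S$ and real $\lambda$, the nullity of $(L-\lambda)_{S,S}$ is at most $2N/\sqrt d+2$.
\item[(b)] For every $S$ with $|S|\le N/3$, we have $\rank A_{S,S^c}\ge|S|-6N/d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $p\le1/2$, a prescribed state of $m$ pairs has probability at most $e^{-pm}$.

(a) A symmetric matrix has a nonsingular principal submatrix whose size is its rank. Let $B\subset S$ index one for $(L-\lambda)_{S,S}$, put $T=S\setminus B$, and suppose $|T|>2N/\sqrt d+2$. The Schur complement vanishes, so
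\[
(L-\lambda)_{T,T}=L_{T,B}(L_{B,B}-\lambda)^{-1}L_{B,T}.
\]
Fix $i\in T$ and expose all pairs meeting $B\cup\{i\}$. Then $\lambda$ is one of the at most $N$ eigenvalues of the principal submatrix on $B\cup\{i\}$. Each choice prescribes all pairs inside $T\setminus\{i\}$, an event of probability at most $e^{-2N}$. The union bound is $3^NN^2e^{-2N}=o(1)$.

(b) Let $I\times J$ index a largest nonsingular submatrix of $A_{S,S^c}$. The block $(S\setminus I)\times(S^c\setminus J)$ is determined by the other entries. If (b) fails, this block has at least $(6N/d)(N/3)$ entries. The union bound is $4^Ne^{-2N}=o(1)$.
\end{proof}

A \emph{pencil} $M(z)$ on a real vector space $V$ is a finite nonempty family of linear forms on $V$, called rows, that depend affinely on $z\in\R$. We write $M_B$ for the subfamily indexed by $B$.

\begin{lemma}\label{l:pencil}
Let $\dim V\le N$ and $\X\subset V$. To every pencil on $V$ one can assign a list of at most $N+1$ pairs in $\R\times\X$ with the following property. Suppose that $M(\lambda)v=0$ for some $v\in\X$, and that the rows of $M_B(\lambda)$ span all rows of $M(\lambda)$. Then, for some row index $i$, the list of $M_{B\cup\{i\}}$ contains a pair $(z,x)$ with $M(z)x=0$.
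\end{lemma}
\begin{proof}
Call $z$ exceptional for a pencil if the rank at $z$ is below the generic rank. Exceptional values are roots of a nonzero minor, so there are at most $N$. For each of them, list one pair $(z,x)$ with $x$ in $\X$ and in the kernel at $z$, if such a pair exists. Also list one such pair with $z$ nonexceptional, if one exists.

Let $r=\rank M(\lambda)$. If some $M_{B\cup\{i\}}$ has generic rank above $r$, then $\lambda$ is exceptional for it, and its kernel at $\lambda$ is $\ker M(\lambda)$. The listed pair $(\lambda,x)$ works. Otherwise $M_B$ has generic rank $r$ and spans every row over $\R(z)$, so $\rank M(z)\le r$ for all $z$. Take any $i$. Since $\lambda$ is nonexceptional for $M_{B\cup\{i\}}$, its list contains a nonexceptional pair $(z,x)$. At this $z$ the subfamily has rank $r$, so its kernel is $\ker M(z)$.
\end{proof}

\begin{lemma}\label{l:anti}
Let $a_1,\dots,a_m$ be reals, with no value occurring more than $s$ times. Let $J$ contain each index independently with probability $p\le1/2$. For every real $b$,
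\[
\PP\Big(J\ne\emptyset,\ \sum_{j\in J}a_j=b\Big)\le\frac{2s}m .
\]
For each $\gamma>0$ there is $K\ge1$ such that the bound improves to $\gamma s/m$ whenever $mp\ge K$ and $s\le m/K$.
\end{lemma}
\begin{proof}
Count each nonempty set through its representations $J'\cup\{j\}$ with $j\notin J'$, each with weight $1/(|J'|+1)$. Given $J'$, at most $s$ indices $j$ give the sum $b$. The probability is therefore at most $s\frac p{1-p}\E(|J|+1)^{-1}\le2s/m$.

For the improvement fix $h$, condition on $|J|$, and order $J$ at random. If $1\le|J|<h$, expose all elements but the last; this gives the bound $4s/m$. If $h\le|J|\le3m/4$, expose all but the last $h$. These are sampled without replacement from at least $m/4$ indices. For large $K$, sampling with replacement yields distinct indices with probability at least $1/2$, so Kesten's inequality gives $O(s/(m\sqrt h))$. The total is at most
\[
\frac{4s}m\,\PP(|J|<h)+O\Big(\frac s{m\sqrt h}\Big)+e^{-m/8}.
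\]
Choose $h$ large and then $K$ large.
\end{proof}

\subsection{Large level sets}
The next proof reshuffles the neighbors of pairs of nodes, an operation used for Laplacians in~\cite{CLNW}.

\begin{proposition}\label{p:level}
Fix $\delta\in(0,1/2)$. Whp the following holds for all real $\lambda$ and all nonconstant $y\in\R^N$. If $y$ has a level set $Z$ with $|Z|\ge\delta N$ and $s:=N-|Z|\ge N/d^2$, then $(L-\lambda)y$ has more than $\min\{10s,\delta N/10\}$ nonzero entries.
\end{proposition}
\begin{proof}
Fix $S=Z^c$ and a candidate support $U$ for $(L-\lambda)y$, with $|U|\le\min\{10s,\delta N/10\}$. Pair off the nodes of $Z\setminus U$ by a fixed rule, leaving out at most one. Let $V$ be the space of vectors with a common value $x_Z$ on $Z$, and let $\X=\{x\in V:x_j\ne x_Z\text{ for all }j\in S\}$. Consider the pencil with rows
\[
((L-z)x)_j\quad(j\in S\setminus U),\qquad
\sum_{j\in S}(A_{ij}-A_{i'j})(x_Z-x_j)\quad(\{i,i'\}\text{ a pair}).
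\]
A counterexample $y$ lies in $\X$ and is annihilated at $z=\lambda$. On the event of Lemma~\ref{l:rank}(a), the rows of the first kind have a kernel of dimension at most $\min\{s+1,|U|+o(N)\}$ at $\lambda$. By Lemma~\ref{l:pencil}, a solution $(z,x)$ of all rows therefore appears in the list determined by the rows of the first kind and a set $I$ of at most $\min\{s+2,\delta N/9\}$ pair rows. At least $\delta N/4$ pairs lie outside $I$.

Fix $I$. Expose the links inside $S$, the links from $S$ to unpaired nodes of $Z$, and all sums $A_{ij}+A_{i'j}$ with $j\in S$. This determines the rows of the first kind. For a given pair, let $\nu$ be the number of these sums that equal $1$. The numbers $\nu$ are independent ${\rm Bin}(s,2p(1-p))$ variables, and the corresponding differences $A_{ij}-A_{i'j}$ are independent uniform signs. Exposing the signs of the pairs in $I$ fixes the list. By the Littlewood--Offord inequality, the probability that a listed vector satisfies all other pair rows is at most $(N+1)\rho^{\delta N/4}$, where
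\[
\rho=\E(\nu+1)^{-1/2}\le\min\big\{(sp)^{-1/2},\,e^{-\min\{1,sp\}/6}\big\}.
\]
The two bounds follow from $\E(\nu+1)^{-1}\le1/(sp)$ and $\PP(\nu\ge1)\ge1-e^{-sp}$.

Let $\eta>0$ be small in terms of $\delta$. The triples $(S,U,I)$ with $s\ge\eta N$ contribute at most $8^N(N+1)(\eta d)^{-\delta N/8}=o(1)$. Those with a given $s<\eta N$ contribute at most
\[
(eN/s)^{15s}\exp\big(-\delta\min\{sd,N\}/24\big).
\]
Here $s\log(eN/s)\le\min\{s\log(ed^2),\,\eta\log(e/\eta)N\}$, so the contribution is at most $\exp(-\delta\min\{sd,N\}/48)$. Its sum over $s\ge1$ tends to zero.
\end{proof}

Call $S$ a \emph{stopping set} if it contains no isolated node of $G$ and no node outside $S$ has exactly one neighbor in $S$. The support of an eigenvector with nonzero eigenvalue is a stopping set, and so is a union of stopping sets. Put
\[
\kappa=4e^{12}d^2e^{-2d}N,\qquad s_0=\max\{\kappa,\log N\}.
\]

\begin{corollary}\label{c:level}
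Fix $\delta\in(0,1/2)$, and call a vector spread if all its level sets have fewer than $\delta N$ nodes.
\begin{enumerate}
\item[(a)] Under \eqref{star}, whp every eigenvector with nonzero eigenvalue is spread.
\item[(b)] If $d\le0.6\log N$, whp there is a set $X$ with $|X|<s_0$ such that every eigenvector with nonzero eigenvalue is spread or is supported in $X$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let such an eigenvector have a level set $Z$ with $|Z|\ge\delta N$. Proposition~\ref{p:level} gives $|Z^c|<N/d^2$. By Lemma~\ref{l:edges}(c), some node of $Z$ has no neighbor in $Z^c$, and its equation forces the value on $Z$ to be zero. Thus $Z^c$ is a nonempty stopping set.

Fix $S$ of size $1\le s\le N/d^2$, and let $\theta=\sqrt{N/s}/d\ge1$. The degrees in a stopping set sum to at least $s$. Weighting by $\theta$ to the power of this sum gives
\[
\PP(S\text{ is a stopping set})\le\theta^{-s}(1+p\theta^2)^{s^2/2}\Big[\sum_{k\ne1}\binom sk(p\theta)^k(1-p)^{s-k}\Big]^{N-s}.
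\]
Since $sp\theta=\sqrt{s/N}=o(1)$, the bracket is at most $(1-p)^s(1+4s/N)$. The probability is therefore at most $(\theta^{-1}e^{5-d})^s$, and the expected number of stopping sets of size $s$ is at most $(\kappa/4s)^{s/2}$.

Under \eqref{star} we have $\kappa\to0$, which proves (a). In (b), whp no stopping set has size in $[s_0,N/d^2]$. Also $2s_0\le N/d^2$. Taking unions one set at a time shows that the union $X$ of all stopping sets of size below $s_0$ has size below $s_0$.
\end{proof}

\subsection{Almost all entries of an eigenvector are distinct}
\begin{proposition}\label{p:distinct}
Assume \eqref{star} and fix $\varepsilon\in(0,1/4]$. Whp, in every eigenvector with nonzero eigenvalue, at most $\varepsilon N$ nodes share their value with another node.
\end{proposition}
\begin{proof}
We shall choose $\gamma\in(0,1)$ in terms of $\varepsilon$. Take $K$ from Lemma~\ref{l:anti} and put $\delta=\varepsilon/(10K)$. Work on the events of Lemma~\ref{l:edges} with $\alpha=\varepsilon/3$, Lemma~\ref{l:rank}, and Corollary~\ref{c:level}(a). The constants $C,C'$ below depend only on $\varepsilon$.

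\emph{The pattern of equal values.} Let $v$ be a counterexample with eigenvalue $\lambda$. List its level sets by decreasing size, and let $S$ be the union of the shortest initial segment that contains at least $\varepsilon N$ nodes. Say that this segment has $b$ blocks and that the last has size $s$. Then
\[
2\le s<\delta N,\qquad|S|\le N/3,\qquad b\le|S|/s,\qquad q:=|S|-b\ge\varepsilon N/2 .
\]
All level sets outside $S$ have size at most $s$. Call $S$ with its blocks the \emph{pattern}. It is specified by a set of $b$ representatives, the set of the other $q$ nodes, and a map from the latter to the former. For given $s,q$ there are thus at most
\begin{equation}\label{patterns}
3^N(N/s)^q
\end{equation}
patterns.

\emph{Redundant equations.} Let $V$ be the space of vectors constant on each block, so that $\dim V=N-q$. Let $\X\subset V$ consist of the vectors that take no value more than $s$ times on $S^c$. Let $M(z)$ consist of the $N$ rows of $L-z$ restricted to $V$. Since $v\in\X$, we have $\rank M(\lambda)\le N-q-1$.

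By Lemma~\ref{l:rank}(b), the rows of $M(\lambda)$ indexed by $S$ have rank at least $|S|-6N/d$. Extend a basis of them to a row basis $B$. Take $i$ from Lemma~\ref{l:pencil}, and put $T=S^c\setminus(B\cup\{i\})$. Then
\[
|T|\ge q-6N/d\ge\varepsilon N/3 .
\]
The list of $M_{B\cup\{i\}}$ does not depend on the links inside $T$, and it contains a pair $(z,x)$ with $x\in\X$ and $(L-z)x=0$.

\emph{An order of exposure.} Order all nodes uniformly at random, independently of $G$. Let $T_0$ be the set of nodes of $T$ with no later neighbor in $T$. Its expected size is the sum in Lemma~\ref{l:edges}(d). Hence $|T_0|\le CN/d$ with conditional probability at least $1/2$. At the cost of a factor $2$, it suffices to fix the order and bound the probability of a counterexample for which this inequality holds.

\emph{The union bound.} Fix $s,q$, the pattern, $B$, $i$ and $T_0$. Expose all pairs not inside $T$, and fix a listed pair $(z,x)$. Visit the nodes $j\in T$ in order, exposing the set $J$ of later neighbors of $j$ in $T$. The equation at $j$ prescribes $\sum_{l\in J}(x_l-x_j)$ in terms of what has already been exposed.

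Suppose $j\notin T_0$, so that $J$ must be nonempty, and let $m\ge1$ be the number of later nodes in $T$. By Lemma~\ref{l:anti}, the conditional probability that these requirements hold is at most $2s/m$. It is at most $\gamma s/m$ if $m\ge|T|/2$, and this is the case for at least $\varepsilon N/7$ nodes of $T\setminus T_0$. Using $\prod_{m=1}^N(N/m)\le e^N$, we bound the product by
\[
\gamma^{\varepsilon N/7}(2e)^N(s/N)^{|T|-|T_0|}
\le\gamma^{\varepsilon N/7}(2e)^N(s/N)^q\,N^{(C+6)N/d}.
\]
The factor $(s/N)^q$ cancels against \eqref{patterns}. Since $d\ge\frac12\log N$, the last factor is at most $e^{2(C+6)N}$. The remaining choices number at most $4^NN^{O(1)}$. The total probability is thus at most $e^{C'N}\gamma^{\varepsilon N/7}$, which tends to zero if $\gamma$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{t:simple}}
Put $\theta=e^{-101}/4$. Let $K$ be a large absolute constant, and let $\varepsilon>0$ be small in terms of $K$. For a map $F$ from the nodes to $\R^2$, call a pair $\{i,j\}$ \emph{light} if $F_i\ne F_j$ and the line through these points contains $F_l$ for at most $K$ nodes $l$. Call it \emph{heavy} otherwise.

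\emph{Step 1: heavy links.} The set of heavy pairs is determined by which of the determinants $\det(F_j-F_i,F_l-F_i)$ vanish. These are at most $N^3$ quadratic polynomials in $2N$ variables, so there are at most $N^{5N}$ possible sets. A fixed set of at most $\theta N^2$ pairs contains $Nd/4$ or more links with probability at most
\[
(4e\theta)^{Nd/4}=e^{-25Nd}\le N^{-12N}.
\]
By Lemma~\ref{l:edges}(a), whp every $F$ with at most $\theta N^2$ heavy pairs therefore has at least $Nd/5$ light links.

\emph{Step 2: heavy pairs.} Call a network \emph{good} if it satisfies the conclusion of Proposition~\ref{p:distinct}. Suppose that a good network has independent eigenvectors $u,v$ with the same eigenvalue $\lambda\ne0$, and put $F_i=(u_i,v_i)$. At most $\varepsilon N$ nodes share their point with another node. Every line carries at most $\varepsilon N$ nodes, because they form a level set of a nonzero combination of $u$ and $v$. We count the heavy pairs in three groups.
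\begin{itemize}
\item At most $\varepsilon N^2$ pairs contain a node that shares its point.
\item Among the other pairs, consider those whose line contains more than $K$ distinct points. By the Szemer\'edi--Trotter theorem, the lines with between $k$ and $2k$ points carry $O(N^2/k+Nk)$ of them. Summing dyadically over $K\le k\le\varepsilon N$ gives $O(N^2/K+\varepsilon N^2)$.
\item Every remaining heavy pair lies on a line with at most $K$ distinct points, one of which is shared. Choose that point, then $i$, then $j$. This gives at most $\varepsilon N\cdot N\cdot K$ pairs.
\end{itemize}
For large $K$ and all sufficiently small $\varepsilon$, the total is at most $\theta N^2$.

\emph{Step 3: deleting a link.} For an eigenvalue $\lambda$ of a network $H$, put two nodes in the same $\lambda$-class if all $\lambda$-eigenvectors agree on them. Call a pair \emph{special in $H$} if it lies in a $\lambda$-class of size at most $K$ for some eigenvalue $\lambda\ne0$. The $\lambda$-classes are the level sets of a generic $\lambda$-eigenvector. A good network therefore has at most $K\varepsilon N$ special pairs for each eigenvalue, and at most $K\varepsilon N^2$ in all.

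In the situation of Step 2, let $ij$ be a light link. One of $u,v$ separates $i$ from $j$, so by \eqref{orth} all $\lambda$-eigenvectors of $G-ij$ agree on $i$ and $j$. Let $w$ be a nonzero combination of $u,v$ with $w_i=w_j$. It is a $\lambda$-eigenvector of $G-ij$, and its level set through $i$ has at most $K$ nodes. Hence $\{i,j\}$ is special in $G-ij$.

Let $\pi$ be the probability that $G$ has a repeated nonzero eigenvalue. The three steps give
\begin{align*}
(\pi-o(1))\frac{Nd}5&\le\E\,\#\{\text{links }ij\text{ of }G\text{ that are special in }G-ij\}\\
&=\frac p{1-p}\,\E\,\#\{\text{non-links of }G\text{ that are special in }G\}
\le2p(K\varepsilon+o(1))N^2 .
\end{align*}
Thus $\limsup\pi\le10K\varepsilon$. Let $\varepsilon\to0$ with $K$ fixed.\qed

\subsection{Three messenger nodes}
\begin{proposition}\label{p:zeros}
Under \eqref{star}, whp every eigenvector with nonzero eigenvalue has fewer than $t=\lceil N^{0.65}\rceil$ zero entries.
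\end{proposition}
\begin{proof}
Put $\delta=\delta_0/3$ and $r=\lfloor0.3t\rfloor$. We first show that whp, for all $\lambda$ and $y$,
\begin{equation}\label{dagger}
|{\rm supp}\,(L-\lambda)y|\le t\ \text{ and }\ |{\rm supp}\,y|\ge t/10
\quad\Longrightarrow\quad y\text{ has fewer than }\delta N\text{ zeros}.
\end{equation}
Let $s=|{\rm supp}\,y|$. For $s\ge N/d^2$ this follows from Proposition~\ref{p:level}. For a fixed set of size $s\in[t/10,N/d^2]$, the number of outside nodes with exactly one neighbor in it is binomial with mean $(1-o(1))sd$. It is at most $10s$ with probability at most $e^{-(1-o(1))sd}\le N^{-(1/2-o(1))s}$. There are at most $N^{(0.35+o(1))s}$ such sets. So whp each of them has more than $t$ such outside nodes, and $(L-\lambda)y$ is nonzero at all of these. This proves \eqref{dagger}.

A \emph{fork} is an ordered triple $(i,j,j')$ of distinct nodes such that $ij$ and $ij'$ are links. Its center is $i$ and its ends are $j,j'$. Consider a sequence of $r$ disjoint forks, with node set $T$. Call it \emph{admissible} if there are an eigenpair $(\lambda,v)$ and a set $Z$ of $t$ zeros of $v$ such that
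\begin{itemize}
\item $v$ takes distinct values on the centers;
\item on the space $V$ of vectors vanishing on $Z$, the rows of $L-\lambda$ outside $T$ span all rows.
\end{itemize}
We compare two bounds on the number of admissible sequences.

\emph{Lower bound.} Assume \eqref{dagger}, Lemma~\ref{l:edges}, and Proposition~\ref{p:distinct} with $\varepsilon=\delta$. Let an eigenvector $v$ with eigenvalue $\lambda\ne0$ vanish on a set $Z$ of size $t$. Let $W$ be the set of nodes whose value in $v$ is not shared, so that $|W^c|\le\delta N$. The linear dependencies among the rows restricted to $V$ form the space
\[
Y=\{y:{\rm supp}\,(L-\lambda)y\subset Z\},\qquad\dim Y\ge t .
\]
Regard each node as its coordinate functional on $Y$. If the nodes of $T$ are linearly independent, then $Y$ projects onto $\R^T$, and the rows outside $T$ span all rows. Moreover, a space of functionals of dimension at most $0.9t$ contains fewer than $\delta N$ nodes. Indeed, its annihilator in $Y$ has dimension at least $t/10$, so it contains a vector with at least $t/10$ nonzero entries, and \eqref{dagger} applies.

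Suppose we have chosen fewer than $r$ forks, with independent nodes and with centers in $W$. Work modulo the span of these nodes. Every subspace of dimension at most $2$ of the quotient contains fewer than $\delta N$ nodes. Call a nonzero node $i$ \emph{narrow} if some such subspace $\Lambda_i$ contains $i$ and all but at most $d/10$ of its neighbors. A nonzero node of $W$ that is not narrow is the center of at least $(d/10)^2$ forks that are independent in the quotient.

We claim that there are at least $\delta N$ such centers. Otherwise all but $3\delta N=\delta_0N$ nodes are narrow, and the exceptions meet at most $Nd/100$ links. At most $Nd/10$ further links $ij$ have $j\notin\Lambda_i$ or $i\notin\Lambda_j$. For every other link, either $i$ and $j$ are proportional, or $\Lambda_i=\Lambda_j={\rm span}(i,j)$. Each of these two equivalence relations has classes smaller than $\delta N$, and so accounts for at most $Nd/100$ links. There are then at most $0.13Nd$ links, contrary to Lemma~\ref{l:edges}(a). Hence there are at least $(\delta Nd^2/100)^r$ admissible sequences.

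\emph{Upper bound.} Fix a network $H$. We count the sequences $\mathcal F$ that use no link of $H$ and are admissible in $H+\mathcal F$. Choose $Z$, the set of centers and the set of ends. Apply Lemma~\ref{l:pencil} with $B=T^c$, taking for $\X$ the vectors of $V$ with distinct values on the centers. The rows in $B$ are those of $H$. The one additional row is specified by its index and at most two new neighbors. So there are $N^{O(1)}$ candidates $(z,x)$, and one of them satisfies $(L_{H+\mathcal F}-z)x=0$.

For an end $j$ with center $i$, this equation reads
\[
x_i=x_j+((L_H-z)x)_j ,
\]
which determines $i$. Each candidate thus determines $\mathcal F$ up to its $r!\,2^r$ orderings. The count is at most
\[
N^{O(1)}\binom Nt\binom Nr\binom N{2r}r!\,2^r\le e^{O(t)}(N/t)^{t+2r}N^r .
\]
Also $\PP(G=H+\mathcal F)\le(2p)^{2r}\PP(G=H)$. Summing over $H$ and using Markov's inequality, we find that the lower bound is reached with probability at most
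\[
e^{O(t)}\frac{(N/t)^{t+2r}N^r(d/N)^{2r}}{(Nd^2)^r}=e^{O(t)}N^tt^{-t-2r}=N^{-(0.04+o(1))t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nodes}(b)]
By symmetry the three nodes may be chosen uniformly at random. By Theorem~\ref{t:simple} and Proposition~\ref{p:zeros}, the probability that an eigenvector with nonzero eigenvalue vanishes on all three is at most $N(t/N)^3+o(1)=o(1)$. Under \eqref{star}, whp $G$ consists of one large component and $o(N)$ isolated nodes. The proposed set then meets every component whp, which deals with the eigenvalue zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:hit}]
Give the pairs independent uniform arrival times in $[0,1]$, and let $G_p$ be the network at time $p$. Whp the connectivity time equals the time $\tau$ at which the last isolated node disappears~\cite{Bollobas}. Before the network is connected, zero is a repeated eigenvalue.

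Let $\mathcal B$ be the set of networks that violate the conclusion of Theorem~\ref{t:simple} or of Theorem~\ref{t:nodes}(b). Fix $w$, and let $I=\{p:|Np-\log N|\le w\}$. Both theorems hold for every sequence in $I$, so $\sup_{p\in I}\PP(G_p\in\mathcal B)\to0$. The link that arrives at time $\tau$ ends at a leaf of $G_\tau$. Let $\ell$ count leaves. Summing over that link and integrating over its arrival time gives
\[
\PP(\tau\in I,\ G_\tau\in\mathcal B)\le\int_I\E\big[\ell(G_p)\mathbf 1_{\mathcal B}(G_p)\big]\frac{dp}p .
\]
On $I$ we have $\E\ell^2=O_w(\log^2N)$, while $\int_Idp/p=O_w(1/\log N)$. The integral tends to zero by the Cauchy--Schwarz inequality. Finally, $\limsup_N\PP(\tau\notin I)\to0$ as $w\to\infty$.
\end{proof}

\subsection{Slowly growing average degree}\label{s:slow}
Here we prove the multiplicity bound of Theorem~\ref{t:main}, and Theorem~\ref{t:nodes}(a), when $d\to\infty$ and $d\le0.6\log N$. In this range whp $N_0=(1+o(1))Ne^{-d}$, and $s_0=o(Ne^{-d})$.

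Let $r=\lceil3\log N\rceil$. Obtain $G^+$ from $G^-=G$ by adding a uniformly random sequence $R$ of $r$ distinct non-links. Given $G^+$, the sequence $R$ is uniform among sequences of $r$ distinct links. Since $r=o(\sqrt{Nd})$, the law of $G^+$ is within $o(1)$ of that of $G$ in total variation. So whp both networks satisfy Lemma~\ref{l:edges} and Corollary~\ref{c:level}(b) with $\delta=\delta_0$.

Condition on either network, and consider an eigenspace of dimension at least $s_0+r$ with nonzero eigenvalue. Impose the conditions $v_i=v_j$, $ij\in R$, one at a time. Before each step the remaining space has dimension above $|X|$, so it contains a spread vector. The next pair lies inside a level set of that vector with probability at most $1/16$. For links this is Lemma~\ref{l:edges}(a,b), and for non-links it follows by counting pairs. The probability that at least $r/2$ conditions are redundant is therefore at most $2^r16^{-r/2}\le N^{-2}$. Thus whp, for all such eigenspaces of both networks, the map $v\mapsto(v_i-v_j)_{ij\in R}$ has rank above $r/2$.

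If $\lambda\ne0$ had multiplicity at least $s_0+2r$ in $G^-$, it would have multiplicity at least $s_0+r$ in $G^+$. The two images in $\R^r$ would both have dimension above $r/2$, although they are orthogonal by \eqref{orth}. So whp all nonzero eigenvalues have multiplicity below $s_0+2r=o(N_0)$.

For a messenger set, take $X$, one node from each component, and $r'=2\lceil s_0+2r\rceil$ independent uniform nodes. For each eigenvalue $\lambda\ne0$, the eigenvectors that vanish on $X$ span a space of dimension at most $r'/2$, all of whose nonzero vectors are spread. While the remaining space is nonzero, each random node lowers its dimension with probability at least $1-\delta_0$. It survives with probability at most $2^{r'}\delta_0^{r'/2}\le N^{-2}$. Hence whp $\Nn\le\Nc+O(s_0)=(1+o(1))\Nc$.

\subsection{Bounded average degree}\label{s:bounded}
Suppose $d\to c<\infty$, so that $N_0/N\to e^{-c}$ in probability. If $c=0$, whp there are only $o(N)$ nonzero eigenvalues, and the multiplicity bound follows. Let $c>0$.

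Fix a small $\varepsilon>0$. Give the nodes independent potentials $\omega_i$, equal to zero with probability $1-\varepsilon$ and otherwise uniform on $[0,1]$. This perturbation selects a solution of a fixed-point equation, much as pinning does in~\cite{CO}. The network converges locally to the Galton--Watson tree with Poisson($c$) offspring and root $o$. On this tree $H=L+{\rm diag}(\omega)$ is essentially self-adjoint, being a bounded perturbation of a graph Laplacian~\cite{Woj}. By the standard resolvent argument~\cite{BL}, the empirical spectral distribution of the finite matrix $L+{\rm diag}(\omega)$ converges weakly in probability to $\mu$, the expected spectral measure of $H$ at $o$.

\begin{proposition}\label{p:tree}
For all $c>0$, $\varepsilon\in(0,1)$ and $\lambda>0$, we have $\mu(\{\lambda\})\le0.94e^{-c}$.
\end{proposition}
\begin{proof}
The recursion and the transport identity are those of Salez~\cite[Table 2 and Lemma 8]{Salez}, with a diagonal term added. The estimates in the second step and the final bound are the new part.

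\emph{The recursion.} A \emph{branch} consists of a node other than the root and all its descendants. It carries the restriction of $H$, so the link to the parent still counts on the diagonal. The Stieltjes transform of its spectral measure $\nu$ at the top node satisfies
\[
h(z)^{-1}=1+\omega-z+\sum_j(1-h_j(z)),
\]
where $j$ runs over the child branches. Put $\alpha=\nu(\{\lambda\})$ and $\chi=\int(\xi-\lambda)^{-2}d\nu(\xi)$. If $\chi<\infty$, put $g=\int(\xi-\lambda)^{-1}d\nu(\xi)$. If all children have $\chi_j<\infty$, put
\[
\sigma=\omega+\sum_j(1-g_j).
\]
Letting $z\to\lambda$ vertically gives the following exhaustive cases.
\begin{itemize}
\item \emph{Zero branch:} some child has $\alpha_j>0$. Then $\chi<\infty$ and $g=0$.
\item \emph{Pole branch:} $\sigma$ is defined and equals $\lambda-1$. Then $\alpha=(1+\sum\chi_j)^{-1}>0$.
\item \emph{Regular branch:} $\sigma$ is defined and differs from $\lambda-1$. Then $g=(\sigma+1-\lambda)^{-1}\ne0$ and $\chi=g^2(1+\sum\chi_j)$.
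\item Otherwise $\alpha=0$ and $\chi=\infty$.
\end{itemize}
At the root of the whole tree the leading $1$ in the recursion is absent. Its atom $\alpha_o$ is thus positive exactly when $\sigma$ is defined and equals $\lambda$, and then $\alpha_o=(1+\sum\chi_j)^{-1}$.

\emph{Frequencies of the types.} Call a regular branch \emph{atomic} if its value of $g$ is an atom of the law of $g$. Let $t,u,b$ be $c$ times the probabilities of a pole, a zero and an atomic branch, respectively. The numbers of children of these types are independent Poisson variables with means $t,u,b$. The first case above gives
\[
a:=c-u=ce^{-t}.
\]
Put $\varphi=t+b\le a$. Since $\sigma\mapsto g$ is injective, the atoms of $\sigma$ have total mass $\varphi/c$. Let $\mathcal A$ be the event that $\omega=0$ and all children are zero or atomic. On $\mathcal A$ the law of $\sigma$ is discrete. Off $\mathcal A$, whenever $\sigma$ is defined, it has an independent summand without atoms. Hence $\varphi=c\,\PP(\mathcal A)=(1-\varepsilon)ce^{-a+b}>0$, that is,
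\[
\varphi e^{-\varphi}=(1-\varepsilon)ae^{-a}.
\]
As $xe^{-x}$ decreases on $[1,\infty)$ and $\varphi\le a$, this forces $\varphi<1$. It also gives $a\varphi\le1$. This is clear for $a\le1$, and for $a>1$ it follows from $ae^{-a}\le a^{-1}e^{-1/a}$.

Let $m(u)$ be the largest atom of the Poisson($u$) law. It is nonincreasing in $u$ and equals $e^{-u}$ for $u\le1$. Each zero child adds exactly $1$ to $\sigma$, and the number of these children is independent of $\mathcal A$ and of the other summands. Therefore $x:=t/\varphi\le m(u)$. By convexity,
\[
u=a(e^{x\varphi}-1)\le a\varphi(e^x-1)\le e^x-1 .
\]
If $u\ge0.7$, then $x\le e^{-0.7}<1/2$ and $u<e^{1/2}-1<0.7$, a contradiction. Thus
\begin{equation}\label{ub}
u<0.7,\qquad b=\varphi(1-x)\le1-\log(1+u).
\end{equation}

\emph{Mass transport.} Suppose $\alpha_o>0$, and let $j$ be a regular child of $o$ with parameters $g,\chi$. Re-root the tree at $j$. The branch at $o$ then has $\sigma+1-\lambda=g$, so it is regular, with parameters $g'=1/g$ and $\chi'=g^{-2}(\alpha_o^{-1}-\chi)$. Substitution shows that $\sigma=\lambda$ at the new root, and that its atom is $\widetilde\alpha_j=(g^{-2}\chi+\chi')^{-1}=g^2\alpha_o$. The relation between $o$ and $j$ is therefore symmetric, and
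\[
\alpha_o\chi+\widetilde\alpha_j\chi'=1 .
\]
Let $k$ be the number of regular children of $o$. The tree is unimodular, so the mass transport principle gives
\[
\E\Big[\alpha_o\sum_{j\text{ regular}}\chi_j\Big]=\tfrac12\E[k;\,\alpha_o>0].
\]
Since $\alpha_o=1-\alpha_o\sum_j\chi_j$ when $\alpha_o>0$, we obtain
\[
\mu(\{\lambda\})\le\E[1-k/2;\,\alpha_o>0]\le\PP(\alpha_o>0,k=0)+\tfrac12\PP(\alpha_o>0,k=1).
\]
In the first event all children are zero branches, and almost surely their number is $\lambda$, which is positive. Its probability is at most $e^{-a}ue^{-u}=ue^{-c}$. In the second event there is exactly one other child, almost surely atomic, and the number of zero children is prescribed. Its probability is at most $be^{-a}m(u)=be^{-c}$. By \eqref{ub},
\[
e^c\mu(\{\lambda\})\le u+\frac{1-\log(1+u)}2\le0.7+\frac{1-\log1.7}2<0.94 .\qedhere
\]
\end{proof}

We return to the finite network. Let $n_{\rm c}=\lim\Nc/N$, which is the expected reciprocal size of the tree. A square-summable null vector of $H$ is constant, so $\mu(\{0\})\le n_{\rm c}$. Choose $\eta>0$ with $\mu([0,\eta])\le n_{\rm c}+\varepsilon$. Whp the perturbation has rank $(\varepsilon+o(1))N$. Hence whp $L$ has at most $4\varepsilon N$ eigenvalues in $(0,\eta]$.

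By Proposition~\ref{p:tree}, the half-line $[\eta,\infty)$ can be covered by finitely many closed intervals, one of them unbounded, each of $\mu$-measure at most $0.94e^{-c}+\varepsilon$. Weak convergence and the rank bound show that whp every eigenvalue $\lambda\ge\eta$ of $L$ has multiplicity at most $(0.94e^{-c}+3\varepsilon)N$. For small $\varepsilon$, both bounds are whp below $0.95N_0$.

\subsection{Completion of the proofs}
Let $p\le1/2$. By passing to subsequences we may assume that $d$ converges, or that $d\to\infty$ with $d\le0.6\log N$, or that $d\ge0.6\log N$. The multiplicity bound in Theorem~\ref{t:main} follows from Section~\ref{s:bounded}, Section~\ref{s:slow} and Theorem~\ref{t:simple}, respectively. Zero has multiplicity $\Nc\ge\max\{1,N_0\}$, so $\Nm=\Nc$. Theorem~\ref{t:nodes}(a) follows from Section~\ref{s:slow} in the second range. In the third range, part (b) gives $\Nn\le N_0+3=\Nc+2$.

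On the orthogonal complement of the constant vector we have $L_G=NI-L_{\overline G}$. The eigenvalue $N$ of $L_G$ therefore has multiplicity $\Nc(\overline G)-1$. This proves the last formula of Theorem~\ref{t:main} for $p\le1/2$. For $p>1/2$, apply the multiplicity bound to $\overline G$. Multiplicities are integers, so whp every eigenvalue of $L_G$ in $(0,N)$ has multiplicity at most $\max\{1,\Nc(\overline G)-1\}$, and the formula follows again.\qed

\end{document}
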